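# Optimality of the hyperbolic wavelet basis: a sharp comparison with tree ensembles and with all orthonormal bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare hyperbolic wavelet estimators with sums of polynomials on $N$ freely placed, overlapping boxes, which are the functions fitted by tree ensembles and by MARS. First, we prove a Bernstein inequality by which $N$ boxes in dimension $d$ are worth at most $N(\log N)^{d-1}$ hyperbolic wavelets. Second, we show that no orthonormal basis improves on this order. We deduce the exact price of working in a basis. A polynomial-time hyperbolic block thresholding estimator recovers the whole maxiset of penalized ensemble selection, with the logarithm in the rate raised to the power $d-1$, and no shrinkage estimator in any orthonormal basis does better. Projection estimators can therefore match ensembles for $d=2$, and cannot for $d\ge3$. The same dichotomy holds for minimax estimation under bounded Hardy–Krause variation, where we find the best rate over all bases. Finally, we determine exactly when hyperbolic thresholding dominates standard thresholding under the true $L_p$-loss.

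**Keywords and phrases:** Bernstein inequality, curse of dimensionality, hyperbolic wavelets, information pooling, maxiset, scrambled net, tree ensemble.

## 1. Introduction

Many estimators of multivariate functions are assembled from pieces parallel to the coordinate axes. Some use a fixed orthonormal basis, such as hyperbolic wavelet thresholding (Neumann, 2000; Autin et al., 2014). Others let the data place the pieces, such as dyadic CART (Donoho, 1997), MARS (Friedman, 1991) and boosted trees (Friedman, 2001).

Autin et al. (2015) compared the standard and the hyperbolic wavelet bases through maxisets and concluded in favour of the latter. At noise level $\varepsilon$, their semi-adaptive linear estimator pays a factor $(\log\varepsilon^{-1})^{d-1}$, which they read as a curse of dimensionality, whereas block thresholding pays nothing. Two questions remain. How does the hyperbolic basis fare against methods that are not tied to a basis? Could another basis do better?

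We answer both for *ensembles*, that is, sums of polynomials on arbitrary overlapping boxes. For $d=1$ these are free-knot splines, which have the same approximation classes as wavelets by the Bernstein inequality of Petrushev (1988). In several variables there are inverse theorems for dyadic partitions (Petrushev, 2003) and minimax results for one optimal tree (Xu et al., 2026). Ensembles are known to estimate certain classes of mixed smoothness well (Fang et al., 2021; Ki and Guntuboyina, 2026; McCartan and Huang, 2026). Conversely, a box on a grid of mesh $2^{-J}$ has $O(J^d)$ hyperbolic Haar coefficients, so a comparison up to some power of the logarithm is elementary. To our knowledge, neither the correct power nor a lower bound valid for all bases was known. That power decides whether there is a curse of dimensionality.

Our contribution is threefold.

1. We show that $N$ boxes are worth at most $N(\log N)^{d-1}$ hyperbolic wavelets, whatever their positions (Theorem 5.1). If penalized ensemble selection estimates $f$ at the rate $(\varepsilon^2\log\varepsilon^{-1})^\alpha$, then a block thresholding estimator does so at the rate $(\varepsilon^2(\log\varepsilon^{-1})^{d-1})^\alpha$ (Theorem 5.2).
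2. We prove that no orthonormal basis, with any form of information pooling, improves either statement (Theorems 6.1 and 6.2). The hyperbolic basis is thus an optimal basis for ensembles, but the factor $(\log\varepsilon^{-1})^{d-1}$ is not peculiar to linear methods. For $d\ge3$, no basis is minimax under bounded Hardy–Krause variation (Theorem 6.3).
3. Under the true $L_p$-loss, we give a necessary and sufficient condition for the maxiset of hyperbolic thresholding to contain that of standard thresholding (Theorem 4.1).

The classical way to bound the performance of all bases is to embed a hypercube in the function class (Donoho, 1993). It cannot work here when $d\ge3$, since $N$ boxes on a polynomial grid carry only $O(N\log N)$ bits. We use instead the discrepancy function of a net scrambled as in Owen (1997), and test it against a random version of the auxiliary function of Roth (1954). Temlyakov (2003) discusses the link between discrepancy and approximation by boxes.

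Sections 2 and 3 fix the notation and the model. Section 4 treats the standard basis, Section 5 the ensembles and Section 6 arbitrary bases. Section 7 concludes, and the proofs are in the Appendix.

## 2. $d$-variate wavelet bases and ensembles ($d\ge2$)

### 2.1. The two wavelet bases

Fix an integer $m\ge1$. Let $\phi$ and $\psi$ be an orthonormal scaling function and its wavelet, supported in $[-L,L]$ with $L\in\mathbb N$. We assume that $\psi$ is orthogonal to polynomials of degree less than $m$, and that the pair is either the Haar pair (then $m=1$) or of class $C^1$.

Let $\phi_{j,k}$ and $\psi_{j,k}$, with $j\ge0$ and $k$ modulo $2^j$, be the usual 1-periodized functions, and put $\psi_{-1,0}=1$. The *hyperbolic basis* of $L_2([0,1]^d)$ consists of
$$\psi_\nu=\psi_{j_1,k_1}\otimes\cdots\otimes\psi_{j_d,k_d},\qquad \nu=(\underline j,\underline k).$$
We write $|\underline j|=\sum_u\max(j_u,0)$ and $\theta(f)=(\langle f,\psi_\nu\rangle)_\nu$. The box $R_\nu$ has sides $[k_u2^{-j_u},(k_u+1)2^{-j_u})$, read as $[0,1)$ if $j_u=-1$.

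The *standard basis* consists of the constant 1 and of the products of factors $\phi_{j,k_u}$ or $\psi_{j,k_u}$ with a common level $j\ge0$ and at least one factor $\psi$. Its boxes $R_\nu$ are cubes.

In either basis, $\Lambda_J$ is the set of indices whose levels are all less than $2J$. The two truncated bases span the same space, and $\Pi_J$ is the orthogonal projection onto it.

### 2.2. Ensembles

**Definition 2.1** (Ensemble)**.** The set $\Sigma_N$ consists of the functions $\sum_{i=1}^NP_i\mathbf 1_{R_i}$, where each $R_i\subset[0,1]^d$ is a product of intervals and each $P_i$ is a polynomial of degree less than $m$ in each variable. The subset $\Sigma_{N,J}$ is obtained by requiring all corners to lie in $2^{-J}\mathbb Z^d$. We put $\Sigma_0=\{0\}$ and $\sigma_N(f)=\inf_{g\in\Sigma_N}\|f-g\|_2$.

For $m=1$, $\Sigma_N$ contains every sum of regression trees with $N$ leaves in total. For $m=2$, it also contains every MARS model with $N$ terms.

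## 3. Model, shrinkage estimators and maxisets

We observe
$$dY_\varepsilon(\underline x)=f(\underline x)\,d\underline x+\varepsilon\,dW(\underline x),\qquad \underline x\in[0,1]^d,\quad 0<\varepsilon<e^{-1},$$
where $f\in L_2$ and $W$ is the Brownian sheet. In an orthonormal basis $\mathcal B$ this gives $\hat\theta_e=\langle f,e\rangle+\varepsilon\xi_e$ for $e\in\mathcal B$, with i.i.d. standard normal $\xi_e$.

**Definition 3.1** (Shrinkage estimator)**.** A shrinkage estimator in $\mathcal B$ has the form $\sum_{e\in\mathcal B}\omega_e\hat\theta_e\,e$, where each $\omega_e\in[0,1]$ may depend on all the data.

This class contains all keep-or-kill estimators, as well as soft and James–Stein rules with arbitrary pooling. Following Cohen et al. (2001), the maxiset of an estimator is
$$MS(\hat f,\|.\|_p^p,v_\varepsilon)=\Big\{f:\ \sup_\varepsilon v_\varepsilon^{-1}\,\mathbb E\|\hat f-f\|_p^p<\infty\Big\}.$$
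Here $\|.\|_p$ is the true $L_p$-norm. For $\gamma>0$ we put
$$\alpha=\frac{2\gamma}{1+2\gamma},\qquad t_\varepsilon=\varepsilon\sqrt{\log\varepsilon^{-1}},\qquad v_{\varepsilon,b}=\big(\varepsilon^2(\log\varepsilon^{-1})^b\big)^\alpha .$$
The integer $J_\varepsilon$ is defined by $2^{-J_\varepsilon}\le t_\varepsilon^2<2^{1-J_\varepsilon}$, so that $J_\varepsilon\asymp\log\varepsilon^{-1}$. Our estimators use the threshold $\kappa t_\varepsilon$, where $\kappa$ is a large enough constant depending only on $d$, $m$, $p$ and the wavelet. None of them depends on $\gamma$.

## 4. Comparing standard and hyperbolic thresholding

Let $\hat f^S$ and $\tilde f^H$ be the hard thresholding estimators in the standard and hyperbolic bases. They keep the empirical coefficients that are indexed in $\Lambda_{J_\varepsilon}$ and exceed $\kappa t_\varepsilon$ in modulus.

**Theorem 4.1** (Maxisets of $\hat f^S$ and $\tilde f^H$)**.** *Let $1<p<\infty$ and $\gamma>0$. Then*
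$$MS(\hat f^S,\|.\|_p^p,t_\varepsilon^{\alpha p})\subset MS(\tilde f^H,\|.\|_p^p,t_\varepsilon^{\alpha p})\iff p>\frac{1+2\gamma}{1+\gamma}.$$

The condition always holds for $p\ge2$. In that range the recommendation of Autin et al. (2015) is valid function by function. For each $p<2$ it fails at fast rates. The case $p=2$ parallels known comparisons of $n$-term approximation classes (Nitsche, 2006; Harbrecht and von Rickenbach, 2024).

## 5. Comparing hyperbolic estimators and ensembles

### 5.1. A Bernstein inequality

**Theorem 5.1.** *Let $0<r<2$. There is a constant $C$ such that, for all $N\ge1$ and $g\in\Sigma_N$,*
$$\|\theta(g)\|_{\ell_r}\le C\big(N(\log 2N)^{d-1}\big)^{\frac1r-\frac12}\,\|g\|_2. \tag{1}$$

No grid and no bound on the polynomials is assumed, so the terms of $g$ may cancel to any extent. Let $\tilde\sigma_n(f)$ be the $L_2$-error of best $n$-term approximation in the hyperbolic basis.

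**Corollary 5.1.** *If $\sigma_N(f)=O(N^{-\gamma})$, then $\tilde\sigma_n(f)=O\big(n^{-\gamma}(\log n)^{(d-1)\gamma}\big)$.*

For the Haar basis, $\sigma_{2^dn}(f)\le\tilde\sigma_n(f)$. Hence the functions that tree ensembles approximate at a given rate are those with sparse hyperbolic Haar coefficients, up to this logarithm.

**Remark 5.1.** Take the Haar basis and trees of depth at most $k$. The ANOVA components of $g$ have disjoint sets of coefficients. They are ensembles in at most $k$ variables, with at most $4^kN$ boxes in total. Applying (1) to each of them and using Hölder's inequality gives (1) with $k$ in place of $d$, and with a constant independent of $d$.

### 5.2. Maxiset of the ensemble estimator

**Definition 5.1.** The ensemble estimator $\tilde f^E$ minimizes
$$\|g\|_2^2-2\int g\,dY_\varepsilon+\kappa^2t_\varepsilon^2N\qquad\text{over }N\ge0,\ g\in\Sigma_{N,J_\varepsilon}.$$

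**Definition 5.2** (Ensemble space)**.** We say that $f\in E_\gamma$ if and only if
$$|f|_\gamma:=\sup_{J\ge0}\ 2^{\alpha J}\min_{N\ge0,\ g\in\Sigma_{N,J}}\big(\|f-g\|_2^2+2^{-J}N\big)<\infty .$$

**Proposition 5.1** (Maxiset of $\tilde f^E$)**.** *For every $\gamma>0$, $MS(\tilde f^E,\|.\|_2^2,v_{\varepsilon,1})=E_\gamma$.*

This is an instance of the theory of Birgé and Massart (2001) and Autin et al. (2010). We include a short proof.

### 5.3. Block thresholding along paths

We use blocks of logarithmic size, as in Cai (1999), but let them bend across scales. Declare $(j,k)$ adjacent to $(j,k\pm1)$ and to its parent $(j-1,\lfloor k/2\rfloor)$. Two hyperbolic indices are adjacent if they are adjacent in one coordinate and equal in the others. A *block* is the set of indices visited by a walk of at most $J$ steps in $\Lambda_J$, where $J=J_\varepsilon$.

**Definition 5.3.** Start from $S=\emptyset$. Find a block $B$ maximizing $\|\hat\theta_{B\setminus S}\|_{\ell_2}$. If the maximum exceeds $\kappa t_\varepsilon$, add $B$ to $S$ and repeat. Otherwise stop and return $\tilde f^P=\sum_{\nu\in S}\hat\theta_\nu\psi_\nu$.

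There are at most $2^{2dJ}(5d+1)^J$ blocks, so $\tilde f^P$ is computable in time polynomial in $1/\varepsilon$. Greedy selection of small connected sets appears in Huang et al. (2011).

**Theorem 5.2.** *For every $\gamma>0$,*
$$E_\gamma\subset MS(\tilde f^P,\|.\|_2^2,v_{\varepsilon,d-1})\qquad\text{and}\qquad E_\gamma\subset MS(\tilde f^H,\|.\|_2^2,v_{\varepsilon,d}).$$
*The risk bounds are uniform on $\mathcal E_\gamma=\{f:\|f\|_2\le1,\ |f|_\gamma\le1\}$.*

For $d=2$ the first inclusion involves no loss. A polynomial-time keep-or-kill rule then dominates, in the maxiset sense, the exhaustive search over ensembles.

## 6. Limitations of every orthonormal basis

### 6.1. Sparsity and maxisets

For an orthonormal basis $\mathcal B$ of $L_2([0,1]^d)$, let
$$\Delta_{\mathcal B}(f,\lambda)=\sum_{e\in\mathcal B}\langle f,e\rangle^2\,\mathbf 1\{|\langle f,e\rangle|\le\lambda\}.$$

**Theorem 6.1.** *There are $c,A>0$ and $n_0\in\mathbb N$, depending only on $d$, with the following property. For every $\mathcal B$ and every $N=2^n$ with $n\ge n_0$, some $g\in\Sigma_{2N,n+n_0}$ satisfies*
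$$\|g\|_2=1\qquad\text{and}\qquad\Delta_{\mathcal B}\big(g,\,A(Nn^{d-1})^{-1/2}\big)\ge c .$$

Since $\sum_e|\langle g,e\rangle|^r\ge\lambda^{r-2}\Delta_{\mathcal B}(g,\lambda)$, the order in (1) cannot be improved in any orthonormal basis. The same is true of both rates in Theorem 5.2.

**Theorem 6.2.** *For every $\mathcal B$ and every $\gamma>0$, there is $f\in E_\gamma$ such that every shrinkage estimator $\hat f$ in $\mathcal B$ satisfies*
$$\limsup_{\varepsilon\to0}\ v_{\varepsilon,d-1}^{-1}\,\mathbb E\|\hat f-f\|_2^2>0 .$$
*If $\hat f$ kills all coefficients with $|\hat\theta_e|\le\kappa t_\varepsilon$, the same holds with $v_{\varepsilon,d}$.*

### 6.2. Minimax consequences

Let $\mathcal V$ be the class of functions $\underline x\mapsto\mu([0,\underline x])$, where $\mu$ is a signed measure on $[0,1]^d$ of total variation at most 1. This is the unit ball for the Hardy–Krause variation norm, and it is closely tied to the functions learned by XGBoost (Ki and Guntuboyina, 2026).

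Let $\mathcal R^{\rm all}_\varepsilon(\mathcal F)$ be the minimax squared $L_2$-risk on $\mathcal F$. Let $\mathcal R^{\rm shr}_\varepsilon(\mathcal F)$ be the same quantity with the infimum taken over all orthonormal bases, which may depend on $\varepsilon$, and all shrinkage estimators in them.

**Theorem 6.3.** *As $\varepsilon\to0$,*
$$\mathcal R^{\rm shr}_\varepsilon(\mathcal E_\gamma)\asymp v_{\varepsilon,d-1},\qquad \mathcal R^{\rm shr}_\varepsilon(\mathcal V)\asymp\varepsilon^{4/3}(\log\varepsilon^{-1})^{d-1},$$
*and $\tilde f^P$ attains both rates. On each of these classes, $\mathcal R^{\rm shr}_\varepsilon/\mathcal R^{\rm all}_\varepsilon$ stays bounded if $d=2$ and tends to infinity if $d\ge3$.*

For $d=1$, wavelet shrinkage attains the minimax rate under bounded variation (Donoho and Johnstone, 1998). This property therefore extends to $d=2$, and no choice of basis extends it further.

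### 6.3. Comparison of the results

TABLE 1. *Best rates for the squared $L_2$-risk. The last entry follows from Blei et al. (2007); see also Fang et al. (2021).*

| Estimators | on $E_\gamma$ | attained by | on $\mathcal V$ |
|---|---|---|---|
| Thresholding at $\kappa t_\varepsilon$, any basis | $v_{\varepsilon,d}$ | $\tilde f^H$ | not studied |
| Shrinkage, any basis | $v_{\varepsilon,d-1}$ | $\tilde f^P$ | $\varepsilon^{4/3}(\log\varepsilon^{-1})^{d-1}$ |
| All | $v_{\varepsilon,1}$ | $\tilde f^E$ | $O\big(\varepsilon^{4/3}(\log\varepsilon^{-1})^{(2d-1)/3}\big)$ |

On $E_\gamma$, pooling lowers the exponent $b$ of $v_{\varepsilon,b}$ by exactly one. The remaining gap of $d-2$ is the cost of shrinking in an orthonormal basis.

## 7. Discussion

The hyperbolic basis is as good as an orthonormal basis can be for the functions that ensembles estimate well. From dimension three on, ensembles keep a logarithmic advantage over every shrinkage estimator.

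Sections 5 and 6 concern the $L_2$-loss in fixed dimension. The estimator $\tilde f^E$ is a global optimizer, and we do not claim that greedy boosting attains its rates, although Corollary 5.1 limits what any algorithm can achieve with $N$ boxes. We also leave the exact order of $\mathcal R^{\rm all}_\varepsilon(\mathcal V)$ undetermined for $d\ge3$. It is tied to the small ball problem for the Brownian sheet (Blei et al., 2007).

## Appendix

The letters $c$ and $C$ denote positive constants, independent of $\varepsilon$, $J$, $N$ and of the thresholds.

The loss of each of our four estimators is at most $C(\|f\|_p^p+\varepsilon^{-C}\|\xi\|_{\ell_2}^p)$, where $\xi$ is a standard Gaussian vector of dimension at most $\varepsilon^{-C}$. By the Cauchy–Schwarz inequality, an event whose probability is at most a high enough power of $\varepsilon$ adds $O(\varepsilon^p)$ to the risk. For large $\kappa$, the complement of each event $\Omega$ below is of this kind. This follows from a union bound and the inequality $\mathbb P(\|\xi\|_{\ell_2}>\sqrt n+x)\le e^{-x^2/2}$ in dimension $n$. We therefore argue on $\Omega$ only.

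### A.1. Proof of the result of Section 4

In both wavelet bases and for $1<p<\infty$, the Littlewood–Paley equivalence
$$\Big\|\sum_\nu\theta_\nu\psi_\nu\Big\|_p\asymp\|\theta\|_{(p)}:=\Big\|\Big(\sum_\nu\theta_\nu^2\,|R_\nu|^{-1}\mathbf 1_{R_\nu}\Big)^{1/2}\Big\|_p$$
holds (Meyer, 1990; DeVore et al., 1998). Put $\rho_p(f,\lambda)=\|(\min(|\theta_\nu|,\lambda))_\nu\|_{(p)}$, with a superscript $S$ or $H$ to indicate the basis. This quantity is subadditive in $f$ and is at most $C\|f\|_p$. The next lemma is of a standard type (Kerkyacharian and Picard, 2002).

**Lemma A.1.** *In either basis, $f$ belongs to the maxiset of hard thresholding for the rate $t_\varepsilon^{\alpha p}$ if and only if $\|f-\Pi_Jf\|_p\le C2^{-\alpha J/2}$ for all $J$ and $\rho_p(f,\lambda)\le C\lambda^\alpha$ for all $\lambda>0$.*

*Proof.* Let $\lambda=\kappa t_\varepsilon$, and let $\Omega$ be the event that $\varepsilon|\xi_\nu|\le\lambda/2$ on $\Lambda_{J_\varepsilon}$. On $\Omega$, the error at $\nu\in\Lambda_{J_\varepsilon}$ is at most $2\min(|\theta_\nu|,\lambda)$. Hence the risk is at most
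$$C\big(\rho_p(f,\lambda)^p+\|f-\Pi_{J_\varepsilon}f\|_p^p+\varepsilon^p\big). \tag{2}$$

Conversely, on $\Omega$ the error equals $|\theta_\nu|$ if $\nu\notin\Lambda_{J_\varepsilon}$ or $|\theta_\nu|\le\lambda/2$. A function in the maxiset thus satisfies the first condition, and $\|\theta\mathbf 1\{|\theta|\le\lambda\}\|_{(p)}\le C\lambda^\alpha$ for all $\lambda$. The second condition follows from $\alpha<1$ and
$$\min(|\theta_\nu|,\lambda)\le\sum_{n\ge0}2^{1-n}|\theta_\nu|\,\mathbf 1\{|\theta_\nu|\le2^n\lambda\}. \tag{3}$$
□

#### A.1.1. Proof of Theorem 4.1

The condition on $p$ reads $1/p<1-\alpha/2$.

$\boxed{\Leftarrow}$ Assume $\rho_p^S(f,\lambda)\le C\lambda^\alpha$ for all $\lambda$. By Lemma A.1 it suffices to prove the same for $\rho_p^H$. The constant function belongs to both bases. By subadditivity, we may suppose that $f$ involves only the standard wavelets with factors $\phi$ in a fixed set of directions $U\subsetneq\{1,\dots,d\}$.

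Write $f=\sum_{n\ge0}f_n$. Here $f_0$ carries the standard coefficients of modulus at most $\lambda$, and $f_n$ those with modulus in $(2^{n-1}\lambda,2^n\lambda]$. Then $\rho_p^H(f_0,\lambda)\le C\|f_0\|_p\le C\lambda^\alpha$. Fix $n\ge1$, and let $G_j$ be the union of the cubes of level $j$ used by $f_n$. The assumption, applied at $2^n\lambda$, gives
$$\Big\|\Big(\sum_j2^{jd}\mathbf 1_{G_j}\Big)^{1/2}\Big\|_p\le C(2^n\lambda)^{\alpha-1}. \tag{4}$$

The coefficient $\theta_\nu(f_n)$ vanishes unless, for some $j$, we have $j_u=j$ for $u\notin U$ and $j_u=j-l_u$ with $l_u\ge1$ for $u\in U$. Put $|\underline l|=\sum_{u\in U}l_u$, so that $|R_\nu|\asymp2^{|\underline l|-jd}$. Only cubes of level $j$ in a fixed dilate of $R_\nu$ contribute, each by at most $C2^n\lambda2^{-|\underline l|/2}$.

Write the number of contributing cubes as $\delta2^{|\underline l|}$. Then either $\delta=0$ or $2^{-|\underline l|/2}\le\delta^{1/2}$. Moreover $\delta\le C\mathcal M\mathbf 1_{G_j}$ on $R_\nu$, where $\mathcal M$ is the maximal operator over boxes of the torus. Consequently
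$$\min(|\theta_\nu(f_n)|,\lambda)\,|R_\nu|^{-1/2}\le C\lambda2^{jd/2}\min\big(2^n\delta,\ \delta^{1/2},\ 2^{-|\underline l|/2}\big).$$

By the condition on $p$, we can choose $0<b<1-\alpha$ and $0<\eta<1-b$ such that $a=(1+b-\eta)/2$ exceeds $\max(1/2,1/p)$. The last minimum is at most the weighted geometric mean $2^{nb}2^{-\eta|\underline l|/2}\delta^a$.

The operator $\mathcal M$ is bounded on $L_{ap}(\ell_{2a})$, by the inequality of Fefferman and Stein (1971) applied in each variable. Use this for the functions $2^{jd/(2a)}\mathbf 1_{G_j}$, sum over $\underline l$ and apply (4). We obtain
$$\rho_p^H(f_n,\lambda)\le C\lambda^\alpha2^{n(b+\alpha-1)},$$
which is summable in $n$.

$\boxed{\Rightarrow}$ Suppose $1/p\ge1-\alpha/2$, so that $p<2$. Put $c_j=2^{-jd/2}$ and $K_j=\lceil2^{jd(1-\alpha p/2)}\rceil$. Let $i$ run through the large powers of 2. For $(1-\beta)i\le j<i$ set $l=d(i-j)$, where $\beta\in(0,1/2)$ is small enough to ensure $l\le\alpha j/2$. Note that $c_j2^{-l/2}=c_i$.

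Since $K_j=o(2^{jd-l})$, we can pick $K_j$ hyperbolic wavelets $\psi_\nu$ of level $(j-l,j,\dots,j)$ such that no standard wavelet of level $j$ overlaps two of them. Each $\psi_\nu$ is a combination of at most $C2^l$ standard wavelets of level $j$. One of these, $e_\nu$, therefore has $|\langle e_\nu,\psi_\nu\rangle|\ge c2^{-l/2}$.

Let $f_j=c_j\sum_\nu e_\nu$ and $f=\sum_jf_j$, which belongs to $L_2$. We have
$$\|f_j\|_p\le Cc_j^\alpha,\qquad \rho_p^S(f_j,\lambda)\le C\min(c_j,\lambda)\,c_j^{\alpha-1}.$$
Summing geometric series and using Lemma A.1, we see that $f$ lies in the maxiset of $\hat f^S$.

The selected hyperbolic coefficients satisfy $|\theta_\nu(f)|\ge c\,c_i$. For one value of $j$, the norm $\|.\|_{(p)}$ of these coefficients, truncated at $c_i$, is at least
$$c\,c_i\,2^{(jd-l)/2}\big(K_j2^{l-jd}\big)^{1/p}\ge c\,2^{l(1/p-1+\alpha/2)}c_i^\alpha\ge c\,c_i^\alpha .$$
The reverse Minkowski inequality in $L_{p/2}$ now gives $\rho^H_p(f,c_i)^2\ge c\,i\,c_i^{2\alpha}$. By Lemma A.1, $f$ is not in the maxiset of $\tilde f^H$. □

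### A.2. Proofs of the results of Section 5

Let $I_{j,k}=[(k-L)2^{-j},(k+L+1)2^{-j})$ modulo 1, let $I_{-1,0}$ be the whole circle, and put $I_\nu=\prod_uI_{j_u,k_u}$.

A *piece* is a univariate function $P\mathbf 1_I$, with $I$ an interval and $\deg P<m$. By the vanishing moments, its coefficient at $(j,k)$ is zero unless $I_{j,k}$ contains an endpoint of $I$. This leaves $O(1)$ coefficients per level. Since $\|P\mathbf 1_I\|_\infty\le C|I|^{-1/2}\|P\mathbf 1_I\|_2$,
$$|\langle P\mathbf 1_I,\psi_{j,k}\rangle|\le C2^{-|j-h|/2}\|P\mathbf 1_I\|_2,\qquad h=\lfloor\log_2|I|^{-1}\rfloor. \tag{5}$$

#### A.2.1. Proof of Theorem 5.1

We combine range trees (Bentley, 1980) with the multiwavelets of Alpert (1993). Fix $u<d$. The endpoints of the $u$-th sides of the boxes cut $[0,1]$ into at most $2N+1$ cells. Halving the number of cells recursively produces a binary tree of intervals of depth $O(\log2N)$.

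For each inner node $I$, consider the functions that are a piece on each child of $I$, vanish outside $I$, and are orthogonal to polynomials of degree less than $m$. Choose an orthonormal basis of this $m$-dimensional space. Together with an orthonormal basis of the polynomials on $[0,1]$, these functions form an orthonormal basis $\mathcal U_u$ of the piecewise polynomials on the cells.

A piece supported on a side of one of the boxes is orthogonal to the functions of node $I$, unless an endpoint of that side is interior to $I$. It therefore has $O(\log 2N)$ nonzero coordinates in $\mathcal U_u$.

Expand $g=\sum_aa\otimes g_a$ over $a\in\mathcal U_1\otimes\cdots\otimes\mathcal U_{d-1}$. If $N_a$ boxes contribute to $g_a$, then $\sum_aN_a\le CN(\log2N)^{d-1}$. Also, $g_a$ is a sum of at most $2N_a$ pieces with disjoint supports. Hence $g$ is an *orthogonal* sum of $M\le CN(\log2N)^{d-1}$ tensor products $w_1,\dots,w_M$, each factor of which consists of at most two disjoint pieces.

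By (5), $\|\theta(w_i)\|_{\ell_r}\le C\|w_i\|_2$. For $r\le1$ it follows that
$$\|\theta(g)\|_{\ell_r}^r\le C\sum_i\|w_i\|_2^r\le CM^{1-r/2}\|g\|_2^r .$$
For $1<r<2$, apply Hölder's inequality between $\ell_1$ and $\ell_2$. The argument is also valid for $d=1$. □

#### A.2.2. Proof of Corollary 5.1

Choose $g_k\in\Sigma_{2^k}$ with $\|f-g_k\|_2\le C2^{-k\gamma}$, and put $g_{-1}=0$. Take $r\le1$ with $1/r-1/2>\gamma$, and let $M_k=2^k(k+1)^{d-1}$. Applying (1) to the differences $g_i-g_{i-1}\in\Sigma_{2^{i+1}}$ gives
$$\|\theta(g_k)\|_{\ell_r}^r\le C\sum_{i\le k}M_i^{1-r/2}2^{-i\gamma r}\le CM_k^{1-r/2}2^{-k\gamma r}. \tag{6}$$
Since $\tilde\sigma_n(g_k)\le n^{1/2-1/r}\|\theta(g_k)\|_{\ell_r}$, we get $\tilde\sigma_n(f)\le C2^{-k\gamma}$ whenever $n\ge M_k$. □

#### A.2.3. Proof of Proposition 5.1

Let $\lambda=\kappa t_\varepsilon$ and $J=J_\varepsilon$. The set $\Sigma_{N,J}$ is a union of at most $2^{2dJN}$ spaces of dimension at most $m^dN$. Let $\Omega$ be the event that $\varepsilon|\int g\,dW|\le\frac14\lambda\sqrt N\|g\|_2$ for all $N\ge1$ and $g\in\Sigma_{N,J}$.

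Let $\hat N$ be the selected size. Compare the criterion at $\tilde f^E$ with its value at $g\in\Sigma_{N,J}$. On $\Omega$, the noise term is at most $\frac14\lambda^2(\hat N+N)+\frac14\|\tilde f^E-g\|_2^2$. Therefore
$$\|\tilde f^E-f\|_2^2+\lambda^2\hat N\le3\big(\|f-g\|_2^2+\lambda^2N\big). \tag{7}$$
This shows that $E_\gamma$ lies in the maxiset, uniformly on $\mathcal E_\gamma$.

Conversely, let $f$ belong to the maxiset. For each large $J$, take $\varepsilon$ with $t_\varepsilon^2=2^{-J}$, and an outcome in $\Omega$ with loss at most $C2^{-\alpha J}$. Call the resulting estimate $g_J$ and its size $N_J$. Then (7) with $g=g_{J-K}$ gives $N_J\le3N_{J-K}+C_K2^{(1-\alpha)J}$. Choosing $K$ with $2^{(1-\alpha)K}>3$ yields $N_J\le C2^{(1-\alpha)J}$. Hence $f\in E_\gamma$. □

#### A.2.4. Proof of Theorem 5.2

Put $J=J_\varepsilon$ and $\lambda=\kappa t_\varepsilon$. In this proof, sequences are restricted to $\Lambda_J$ and $\|.\|$ is their $\ell_2$-norm. Define
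$$Q(s)=\inf\Big\{\|w\|^2+s\sum_i\min(\|v_i\|,s)\Big\},$$
where the infimum is over the decompositions $\theta(f)=w+\sum_iv_i$ in which each $v_i$ is supported on a block.

**Lemma A.2.** *We have*
$$\mathbb E\|\tilde f^P-f\|_2^2\le C\sum_{i\ge0}4^{-i}Q(2^i\lambda)+\|f-\Pi_Jf\|_2^2+C\varepsilon^2 .$$

*Proof.* Write $\theta=\theta(f)$. We first show that, for any index set $S$,
$$\max_B\|\theta_{B\setminus S}\|\le s\quad\Longrightarrow\quad\|\theta_{\Lambda_J\setminus S}\|^2\le2Q(s). \tag{8}$$
Take a decomposition. Remove from $\theta_{\Lambda_J\setminus S}$ the blocks that carry a vector $v_i$ with $\|v_i\|>s$. Each of them holds energy at most $s^2$. The remainder $\theta'$ satisfies
$$\|\theta'\|^2=\langle\theta',\theta\rangle\le\tfrac12\|\theta'\|^2+\tfrac12\|w\|^2+s\sum_{\|v_i\|\le s}\|v_i\|,$$
and (8) follows.

Let $\Omega$ be the event that $\varepsilon\|\xi_B\|\le\lambda/2$ for all blocks. On $\Omega$, (8) bounds the energy left when the algorithm stops by $2Q(2\lambda)$.

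Now consider the steps whose maximum lies in $(s,2s]$, where $s=2^i\lambda$ and $i\ge0$. Before the first of them, the energy of $\theta$ outside $S$ is at most $2Q(4s)$, by (8). Each of them removes at least $s^2/4$ of this energy, so there are at most $8Q(4s)/s^2$ such steps. Each step adds at most $\lambda^2/4$ of noise to the loss. Summing over $i$ proves the lemma. □

**Lemma A.3.** *Let $0<r\le1$ and $g\in\Sigma_N$. Then $\theta(g)=\sum_iv_i$ on $\Lambda_J$, where each $v_i$ is supported on a block and*
$$\sum_i\|v_i\|^r\le C(NJ^{d-2})^{1-r/2}\|g\|_2^r .$$

*Proof.* A prime denotes the first $d-1$ coordinates. Let $Z$ be the set of corners of the boxes, and expand $g=\sum_{\nu'}\psi_{\nu'}\otimes g_{\nu'}$. A box contributes to $g_{\nu'}$ only if it has a corner $z$ with $z'\in I_{\nu'}$. Hence $g_{\nu'}$ is a sum of disjoint pieces between consecutive points of
$$Z_{\nu'}=\{z_d:\ z\in Z,\ z'\in I_{\nu'}\}.$$
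For such a corner, let $\delta_+$ and $\delta_-$ be the distances from $z_d$ to the next and to the previous point of $Z_{\nu'}$, with value 1 if there is none. Put $h_\pm(z,\nu')=\lfloor\log_2\delta_\pm^{-1}\rfloor$.

Attach each endpoint of each piece to one corner that produces it. Attach each nonzero coefficient of the piece to one endpoint lying in $I_{j_d,k_d}$. By (5), this gives $\theta(g)=\sum_{z,\pm}a_{z,\pm}$, where $a_{z,\pm}(\nu)=0$ unless $z\in I_\nu$, and
$$|a_{z,\pm}(\nu)|\le C2^{-|j_d-h_\pm(z,\nu')|/2}\,w_\pm(z,\nu'),\qquad\sum_{z,\pm,\nu'}w_\pm(z,\nu')^2\le2\|g\|_2^2. \tag{9}$$
Here $w_\pm(z,\nu')$ is the norm of the piece attached to $z$ on that side, or zero if there is none.

If $z\in I_\nu$, then $k_u\equiv\lfloor2^{j_u}z_u\rfloor+o_u$ whenever $j_u\ge0$, for some offset $\underline o\in\{-L,\dots,L\}^d$. Assign one offset to each such $\nu$. For fixed $z$ and $\underline o$, the interval $I_{j_1,k_1}$ is the dyadic interval of $z_1$, extended by $(L-o_1)2^{-j_1}$ on the left and by $(L+o_1)2^{-j_1}$ on the right. These intervals shrink as $j_1$ grows, and so does $Z_{\nu'}$. Thus $h_\pm$ *is nonincreasing in* $j_1$.

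Fix $z$, the sign, $\underline o$, the levels $j_2,\dots,j_{d-1}$ and an integer $q$. The pairs $(j_1,j_d)\in[-1,2J)^2$ with $j_d=h_\pm+q$ lie on a monotone staircase of at most $4J$ unit steps. A unit step at fixed offset takes at most $2L+1$ steps in the graph of indices. The corresponding indices are therefore covered by $O(1)$ blocks.

For each $q$ we thus obtain at most $CNJ^{d-2}$ vectors supported on blocks. By (9), their squared norms add up to at most $C2^{-|q|}\|g\|_2^2$. Apply Hölder's inequality and sum over $q\in\mathbb Z$. □

We can now prove the theorem. Let $f\in E_\gamma$. The constants below depend on $f$ only through bounds on $\|f\|_2$ and $|f|_\gamma$.

*Truncation.* Consider a univariate sum of pieces on the cells of mesh $2^{-J}$. A wavelet of level $j\ge J$ meets $O(1)$ cells, so by (5) this level holds at most a fraction $C2^{J-j}$ of the energy. Applying this in each variable gives $\|g-\Pi_Jg\|_2^2\le C2^{-J}\|g\|_2^2$ for $g\in\Sigma_{N,J}$. With $g$ as in Definition 5.2, we get
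$$\|f-\Pi_Jf\|_2^2\le C2^{-\alpha J}\le Cv_{\varepsilon,1}.$$

*Hard thresholding.* Since $\alpha/(1-\alpha)=2\gamma$, we have $\sigma_N(f)\le CN^{-\gamma}$. Take $g_k$, $M_k$ and $r$ as in A.2.2. Then (6) and Young's inequality give
$$\rho^H_2(f,\lambda)^2\le C2^{-2k\gamma}+C\lambda^{2-r}M_k^{1-r/2}2^{-k\gamma r}\le C\big(2^{-2k\gamma}+\lambda^2M_k\big).$$
The best $k$ makes this at most $Cv_{\varepsilon,d}$, and (2) applies.

*Block thresholding.* Repeat (6) with Lemma A.3 in place of (1), so that $M_k$ becomes $2^kJ^{d-2}$. Use the inequality $s\min(x,s)\le s^{2-r}x^r$ and take $w=\theta(f-g_k)$. This gives
$$Q(s)\le C\big(2^{-2k\gamma}+s^2J^{d-2}2^k\big)\qquad\text{for all }k\ge0.$$
Since also $Q(s)\le\|f\|_2^2$, we have $Q(s)\le C(s^2J^{d-2})^\alpha$ for all $s>0$. By Lemma A.2, the risk is at most $C(\lambda^2J^{d-2})^\alpha\le Cv_{\varepsilon,d-1}$. □

### A.3. Proofs of the results of Section 6

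#### A.3.1. Proof of Theorem 6.1

We use the nets of Sobol' (1967). There is an integer $\tau=\tau(d)$ such that, for every $n\ge\tau$, some points $z_1,\dots,z_N\in[0,1)^d$ with $N=2^n$ put exactly $2^\tau$ points in every dyadic box of volume $2^{\tau-n}$. We truncate their coordinates to $n'=n+d2^\tau$ binary digits, which preserves this property.

In this proof, $h_\nu$ is the hyperbolic Haar basis with levels less than $n'$. Each univariate factor is positive on the left half of its support. Put $M=Nn^{d-1}$.

*Step 1: scrambling.* Take independent uniform signs $\zeta_{u,I}$, indexed by the directions $u$ and the dyadic intervals $I$. Define $y=\pi(z)$ digit by digit. If the first $j$ digits of $y_u$ determine the interval $I$, the next digit of $y_u$ equals that of $z_u$ when $\zeta_{u,I}=1$, and is flipped otherwise. The map $\pi$ permutes the dyadic boxes of each level.

Let $y_i=\pi(z_i)$ and $Z_\nu=\sum_ih_\nu(y_i)$. If $I_1,\dots,I_d$ are the sides of $R_\nu$, then
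$$Z_\nu=\Big(\prod_{u:\,j_u\ge0}\zeta_{u,I_u}\Big)\sum_ih_{\pi^{-1}\nu}(z_i). \tag{10}$$
The index $\pi^{-1}\nu$ is uniform on the level of $\nu$. It depends only on the signs of the strict ancestors of the $I_u$.

The $Z_\nu$ are orthogonal. Indeed, take a direction in which two indices differ, and the side with the larger level, breaking ties arbitrarily. Its sign appears exactly once in the product of the two variables.

Moreover, for deterministic numbers $b_\nu$ supported on nonnegative levels,
$$\Big\|\sum_\nu b_\nu Z_\nu\Big\|_{L_4(\mathbb P)}^2\le3^d\sum_\nu b_\nu^2\,\|Z_\nu\|_{L_4(\mathbb P)}^2. \tag{11}$$
To see this, let $\zeta$ be a uniform sign independent of $(X,X')$. Expanding the fourth power gives $\|X+\zeta X'\|_4^2\le\|X\|_4^2+3\|X'\|_4^2$. Group the sum according to $I_1$, ordered by increasing level. By (10), the inequality applies each time a group is added. Repeat within each group for $I_2$, and so on.

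*Step 2: variances.* By (10), $\mathbb EZ_\nu^2$ depends only on the level and equals
$$V_{\underline j}=\sum_{\underline k}\Big(\sum_i\operatorname{sign}h_{\underline j,\underline k}(z_i)\Big)^2 .$$
If $h_\nu$ is not constant and $|\underline j|\le n-\tau-d$, the net integrates it exactly, so $V_{\underline j}=0$. If $|\underline j|>n-\tau-d$, each box holds at most $2^{\tau+d}$ points, so $V_{\underline j}\le CN$.

Let $\mathbb J$ be the set of levels $\underline j+l\underline1$, where $|\underline j|=n$, all $j_u\ge1$, and $0\le l<2^\tau$. We claim that
$$\sum_{\underline j\in\mathbb J}V_{\underline j}\ge\binom{n-1}{d-1}N\ge cM. \tag{12}$$
Fix such a $\underline j$ with $|\underline j|=n$, and a point $z_i$. For $l=0,\dots,2^\tau$, count the points in the box of level $\underline j+l\underline 1$ that contains $z_i$. These counts are nonincreasing and lie in $\{1,\dots,2^\tau\}$, so two consecutive ones are equal.

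In the larger of these two boxes, all points give the same sign to the Haar function. That box contributes at least its number of points to $V_{\underline j+l\underline1}$. Every point lies in such a box, so $\sum_{l<2^\tau}V_{\underline j+l\underline1}\ge N$. This proves (12).

*Step 3: the ensemble.* Let $F(\underline x)=\sum_i\mathbf 1\{y_i\le\underline x\}$, let $F'$ be an independent copy, and put $D=F-F'\in\Sigma_{2N,n'}$.

On grid points $y$, the function $\mathbf 1\{y\le\underline x\}$ agrees with the indicator of a grid box anchored at the origin. That indicator has at most one nonzero Haar coefficient per level, with square at most $2^{-|\underline j|}$. By orthogonality and Step 2,
$$\operatorname{Var}F(\underline x)\le CN\sum_{|\underline j|>n-\tau-d}2^{-|\underline j|}\le Cn^{d-1}.$$
This is the known order of the mean square discrepancy (Hickernell and Yue, 2000). Thus $X=\sqrt N\,D$ satisfies $\mathbb E\|X\|_2^2\le CM$.

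*Step 4: a test function.* Let $\Gamma$ be the set of indices with level in $\mathbb J$ and all $k_u$ even. For $\nu\in\Gamma$ put $\nu^*=(\underline j-\underline1,\underline k/2)$, and define
$$G=N^{-1/2}\sum_{\nu\in\Gamma}Z_\nu h_{\nu^*}.$$
We have $|\Gamma|\le CM$ and $|Z_\nu|\le C\sqrt N$ on $\Gamma$. Hence $\|G\|_2^2\le CM$. By (11) and Bessel's inequality, $\mathbb E\langle G,e\rangle^4\le C\sum_{\nu\in\Gamma}\langle h_{\nu^*},e\rangle^2$ for every unit vector $e$. Therefore
$$\sum_{e\in\mathcal B}\mathbb E\langle G,e\rangle^4\le CM. \tag{13}$$

Next, $\langle F,h_{\nu^*}\rangle=\sum_iH(y_i)$, where $H(y)=\int_{[y,\underline1]}h_{\nu^*}$ at grid points and $H$ is constant on grid cells. The function $H$ is a tensor product. On a side $I$ of $R_\nu$, its factor drops by $(2|I|)^{-1/2}|I|/2$ under the shift from the left half of $I$ to the right half. It follows that $\langle H,h_\nu\rangle=2^{-5d/2-|\underline j|}$. By orthogonality,
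$$\mathbb E\big[Z_\nu\langle F,h_{\nu^*}\rangle\big]=2^{-5d/2-|\underline j|}\,V_{\underline j}.$$
Each level in $\mathbb J$ has $2^{|\underline j|-d}$ indices in $\Gamma$. Also, $G$ is centred and independent of $F'$. So (12) gives $\mathbb E\langle X,G\rangle\ge cM$.

*Step 5: conclusion.* Expand $\langle X,G\rangle$ in $\mathcal B$, and split the sum according to whether $|\langle X,e\rangle|\le A_0$. Use the Cauchy–Schwarz inequality on the small coefficients. On the large ones, use Hölder's inequality with exponents $4/3$ and $4$, together with (13). This gives
$$cM\le C\big(M\,\mathbb E\Delta_{\mathcal B}(X,A_0)\big)^{1/2}+C\big(A_0^{-2/3}\,\mathbb E\|X\|_2^2\big)^{3/4}M^{1/4}.$$
The last term is at most $CA_0^{-1/2}M$. For $A_0$ large enough, depending only on $d$, we obtain $\mathbb E\Delta_{\mathcal B}(X,A_0)\ge c(M+\mathbb E\|X\|_2^2)$. Hence some realization satisfies
$$\Delta_{\mathcal B}(D,A_0N^{-1/2})\ge c\big(n^{d-1}+\|D\|_2^2\big). \tag{14}$$
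In particular $\|D\|_2^2\ge cn^{d-1}$, and $g=D/\|D\|_2$ has the required properties. □

#### A.3.2. Proof of Theorem 6.2

If $|\langle f,e\rangle|\le\varepsilon$, then $\hat\theta_e\langle f,e\rangle\le0$ with probability at least $\mathbb P(\xi_e\ge1)$. In that case no nonnegative weight brings the error below $|\langle f,e\rangle|$. So every shrinkage estimator satisfies
$$\mathbb E\|\hat f-f\|_2^2\ge c\,\Delta_{\mathcal B}(f,\varepsilon). \tag{15}$$
If it kills all empirical coefficients below $\kappa t_\varepsilon$, its risk is also at least $c\,\Delta_{\mathcal B}(f,\kappa t_\varepsilon/2)$.

Put $w(\lambda)=(\lambda^2\log^{d-1}(e+1/\lambda))^\alpha$. Both claims follow once we find $f\in E_\gamma$ with
$$\limsup_{\lambda\to0}\Delta_{\mathcal B}(f,\lambda)/w(\lambda)>0. \tag{16}$$

With $g$ from Theorem 6.1, let $f_n=(2N)^{-\gamma}g$ and $\lambda_n=A(2N)^{-\gamma}(Nn^{d-1})^{-1/2}$. Then
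$$\Delta_{\mathcal B}(f_n,\lambda_n)\ge cN^{-2\gamma}\asymp w(\lambda_n). \tag{17}$$
For large $n$ we have $f_n\in\mathcal E_\gamma$. Indeed, in Definition 5.2 we approximate $f_n$ by zero if $2^J<(2N)^{1+2\gamma}$. Otherwise $J\ge n+n_0$, and we approximate $f_n$ by itself.

Let $f=\sum_{k\ge1}\pm f_{kK}$, where $K$ is a large integer. The same approximations, applied term by term, give geometric sums and show that $f\in E_\gamma$.

The quantity $\rho(f,\lambda)=(\sum_e\min(\langle f,e\rangle^2,\lambda^2))^{1/2}$ is subadditive in $f$. For any $f^\circ$, one of the two functions $f^\circ\pm f_n$ therefore has $\rho(\cdot,\lambda_n)\ge\frac12\rho(f_n,\lambda_n)$. Choose the signs successively in this way, with $f^\circ$ the sum of the earlier terms. The later terms have total norm at most $C2^{-K\gamma}N^{-\gamma}$. For $K$ large, (17) thus gives $\rho(f,\lambda_{kK})^2\ge c\,w(\lambda_{kK})$ for all $k$.

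On the other hand, (3) gives $\rho(f,\lambda)\le\sum_{i\ge0}2^{1-i}\Delta_{\mathcal B}(f,2^i\lambda)^{1/2}$, and $w(2^i\lambda)\le4^{i\alpha}w(\lambda)$. If (16) failed, dominated convergence would yield $\rho(f,\lambda)^2=o(w(\lambda))$, a contradiction. □

#### A.3.3. Proof of Theorem 6.3

*Lower bounds for shrinkage.* Fix $\varepsilon$ and $\mathcal B$. For $\mathcal E_\gamma$, apply (15) and (17) with the smallest $n$ such that $\lambda_n\le\varepsilon$.

For $\mathcal V$, take the smallest $n$ with $A_0N^{-3/2}\le\varepsilon$. The function $D/(2N)$ belongs to $\mathcal V$. By (14) and (15), the risk at this function is at least $cN^{-2}n^{d-1}\asymp\varepsilon^{4/3}(\log\varepsilon^{-1})^{d-1}$.

*Upper bounds for $\tilde f^P$.* Theorem 5.2 covers $\mathcal E_\gamma$. Let $f\in\mathcal V$, so that $f=\int\mathbf 1_{[z,\underline1]}\,\mu(dz)$. Let $\bar\mu$ be the sum of the images of $|\mu|$ under the $2^d$ maps that send $z$ to a corner of $[z,\underline1]$. Then
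$$|\theta_\nu(f)|\le Cb_\nu,\qquad b_\nu=2^{-|\underline j|/2}\bar\mu(I_\nu),\qquad\sum_{\underline k}b_{\underline j,\underline k}\le C2^{-|\underline j|/2}.$$
In particular $\|f-\Pi_Jf\|_2^2\le C2^{-J}$.

Passing to a parent in one coordinate does not decrease $b_\nu$. Hence $S=\{\nu\in\Lambda_J:b_\nu>\eta\}$ is connected or empty. A tour of a spanning tree covers it by at most $1+2|S|/J$ blocks. For $s\ge\kappa t_\varepsilon$ and $\eta=s/\sqrt J$, this gives
$$Q(s)\le s^2+C\sum_{\underline j}\min\big(2^{|\underline j|}\eta^2,\ 2^{-|\underline j|/2}\eta\big)\le s^2+C\eta^{4/3}(\log\varepsilon^{-1})^{d-1}.$$
Since $Q(s)\le1$, the term $s^2$ may be replaced by $s^{3/2}$. Lemma A.2 and $t_\varepsilon/\sqrt J\asymp\varepsilon$ then give the stated rate.

*Unrestricted risk on $\mathcal E_\gamma$.* By (7) it is $O(v_{\varepsilon,1})$. For the converse, cut the cube along $x_1$ into $2^J$ equal slabs, with $J=J_\varepsilon$. Form $N=\lfloor2^{(1-\alpha)J}\rfloor$ disjoint groups of $\lfloor2^{\alpha J}\rfloor$ slabs. In each group, let $f$ be a positive constant of $L_2$-norm $b2^{-J/2}$ on one slab, and let $f$ vanish elsewhere.

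For $b\le1$, all these functions lie in $\mathcal E_\gamma$. The Kullback–Leibler divergence between two choices in one group is at most $b^2\log\varepsilon^{-1}$. For small $b$, Fano's inequality in each group gives a total risk of at least $cN2^{-J}$. Thus $\mathcal R_\varepsilon^{\rm all}(\mathcal E_\gamma)\asymp v_{\varepsilon,1}$.

*Unrestricted risk on $\mathcal V$.* Blei et al. (2007) proved that the $\delta$-entropy in $L_2$ of the distribution functions on $[0,1]^d$ is $O(\delta^{-1}(\log\delta^{-1})^{d-1/2})$, and that this order is exact for $d=2$. The class $\mathcal V$ contains these functions, and each of its elements is almost everywhere a difference of two of them. It therefore obeys the same bounds.

The minimax risk is at most of order $\delta^2$, where $\delta^2/\varepsilon^2$ equals this entropy bound, and it is of exactly that order when the bound is sharp (Yang and Barron, 1999). Hence
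$$\mathcal R_\varepsilon^{\rm all}(\mathcal V)\le C\varepsilon^{4/3}(\log\varepsilon^{-1})^{(2d-1)/3},$$
with a matching lower bound for $d=2$. Finally, $d-1$ equals both $1$ and $(2d-1)/3$ when $d=2$, and exceeds both when $d\ge3$. □

## References

Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, 24:246–262.

Autin, F., Claeskens, G., and Freyermuth, J.-M. (2014). Hyperbolic wavelet thresholding methods and the curse of dimensionality through the maxiset approach. *Applied and Computational Harmonic Analysis*, 36:239–255.

Autin, F., Claeskens, G., and Freyermuth, J.-M. (2015). Asymptotic performance of projection estimators in standard and hyperbolic wavelet bases. *Electronic Journal of Statistics*, 9:1852–1883.

Autin, F., Le Pennec, E., Loubes, J.-M., and Rivoirard, V. (2010). Maxisets for model selection. *Constructive Approximation*, 31:195–229.

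Bentley, J. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268.

Blei, R., Gao, F., and Li, W. (2007). Metric entropy of high dimensional distributions. *Proceedings of the American Mathematical Society*, 135:4009–4018.

Cai, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *The Annals of Statistics*, 27:898–924.

Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Applied and Computational Harmonic Analysis*, 11:167–191.

DeVore, R., Konyagin, S., and Temlyakov, V. (1998). Hyperbolic wavelet approximation. *Constructive Approximation*, 14:1–26.

Donoho, D. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis*, 1:100–115.

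Donoho, D. (1997). CART and best-ortho-basis: A connection. *The Annals of Statistics*, 25:1870–1911.

Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics*, 26:879–921.

Fang, B., Guntuboyina, A., and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *The Annals of Statistics*, 49:769–792.

Fefferman, C. and Stein, E. (1971). Some maximal inequalities. *American Journal of Mathematics*, 93:107–115.

Friedman, J. (1991). Multivariate adaptive regression splines. *The Annals of Statistics*, 19:1–67.

Friedman, J. (2001). Greedy function approximation: A gradient boosting machine. *The Annals of Statistics*, 29:1189–1232.

Harbrecht, H. and von Rickenbach, R. (2024). On Sobolev and Besov spaces with hybrid regularity. Preprint.

Hickernell, F. and Yue, R.-X. (2000). The mean square discrepancy of scrambled $(t,s)$-sequences. *SIAM Journal on Numerical Analysis*, 38:1089–1112.

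Huang, J., Zhang, T., and Metaxas, D. (2011). Learning with structured sparsity. *Journal of Machine Learning Research*, 12:3371–3412.

Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? *Bernoulli*, 8:219–253.

Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.

Meyer, Y. (1990). *Ondelettes et Opérateurs*. Hermann, Paris.

Neumann, M. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, 10:399–431.

Nitsche, P.-A. (2006). Best $N$ term approximation spaces for tensor product wavelet bases. *Constructive Approximation*, 24:49–70.

Owen, A. (1997). Scrambled net variance for integrals of smooth functions. *The Annals of Statistics*, 25:1541–1562.

Petrushev, P. (1988). Direct and converse theorems for spline and rational approximation and Besov spaces. In *Function Spaces and Applications*, Lecture Notes in Mathematics 1302, pages 363–377. Springer, Berlin.

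Petrushev, P. (2003). Multivariate $n$-term rational and piecewise polynomial approximation. *Journal of Approximation Theory*, 121:158–197.

Roth, K. (1954). On irregularities of distribution. *Mathematika*, 1:73–79.

Sobol', I. (1967). On the distribution of points in a cube and the approximate evaluation of integrals. *USSR Computational Mathematics and Mathematical Physics*, 7:86–112.

Temlyakov, V. (2003). Cubature formulas, discrepancy, and nonlinear approximation. *Journal of Complexity*, 19:352–391.

Xu, Z., Ghosh, S., and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27:1564–1599.
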